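# Optimal Correction of the Reusing Bias in *In Silico* Evaluation of Molecular Optimization Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one sample of size $N$ trains both an agent and the predictor that scores it, the score carries a reusing bias. Kajino, Miyaguchi, and Osogami showed that, for entire learning algorithms, the bootstrap reduces this bias to $O(N^{-2})$. Under the same assumption we reduce it to $O(e^{-cN})$ for every $c>0$, and we prove that no stronger guarantee is possible. Our estimator uses no derivatives, retrains fewer than eleven times on average, and does not change the variance to first order. Without being told the smoothness, it also attains optimal or nearly optimal rates for analytic, Gevrey, and finitely differentiable algorithms, however many molecules there are.

## 1 Introduction

A molecular optimization method is usually scored by a property predictor fitted to the sample on which the agent was trained. Kajino et al. (2022) split the bias of this plug-in score into a misspecification bias and an $O(1/N)$ *reusing bias*. Their main guarantee (their Proposition 12) is that the bootstrap leaves an $O(N^{-2})$ residual of the reusing bias when the learning algorithms are entire. A train-test split leaves $O(1/N)$.

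We ask *how small the residual can be made, and at what cost*. The iterated bootstrap and the generalized jackknife can reach any fixed power of $1/N$. To go further the order must grow with $N$, and then both the weights and the number of retrainings grow exponentially.

We first construct an estimator that avoids this growth (Section 3). It extrapolates train-test splits in the training size and the test size jointly. Rules of successive orders are evaluated on the same blocks of data, so their difference vanishes identically on low-degree polynomials. These differences are small enough that the expensive ones need to be computed only rarely.

We then bound the residual from above and below (Section 4). The rate is $\exp(-\Theta(N))$ for analytic algorithms and $\exp(-\frac12N\log N+O(N))$ for a class containing noisy gradient descent. The main tool is a dimension-free bound on the Taylor remainder at an empirical distribution, with explicit dependence on the order (Lemma 10).

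**Notation.** We write $\hat G$ for the empirical distribution of the sample and $\|\cdot\|_{L^p}$ for the $L^p$ norm of a random variable. The symbol $[x]_\tau$ denotes $x$ clipped to $[-\tau,\tau]$. Signed measures carry the $\ell_1$ (total variation) norm, and a pair of them carries the larger of its two norms.

## 2 Problem Setting

Let $\mathcal X$ be the countable set of molecules labeled with their properties, with $|\mathcal X|\ge2$. Let $\mathcal P$ be the set of distributions on $\mathcal X$. We observe an i.i.d. sample $\mathcal D=(X_1,\dots,X_N)$ from $G\in\mathcal P$, with $N\ge4$.

Following Kajino et al., let $J(G_1,G_2)$ be the score that a predictor trained on $G_2$ assigns to a policy trained on $G_1$. We use only the smoothness of $J$, and we assume that $J$ can be evaluated exactly on subsamples. The reusing bias is
$$b_N(G)=\mathbb E\big[J(\hat G,\hat G)-J(\hat G,G)\big].$$
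An estimator is any integrable, possibly randomized function $T$ of $\mathcal D$. Its *residual bias* is
$$\operatorname{Res}(T)=\sup_{G\in\mathcal P}|\mathbb ET-b_N(G)|.$$
This is the worst-case bias of the corrected score $J(\hat G,\hat G)-T$ for the target $\mathbb EJ(\hat G,G)$.

**Example 1 (Residual of the bootstrap).** Fix $x_1\in\mathcal X$ and put $\mu=\mu(G)=G(\{x_1\})$. If $J(G_1,G_2)=\mu(G_2)^2$, then $b_N(G)=\mu(1-\mu)/N$. The bootstrap estimator $b_N(\hat G)$ has residual $1/(4N^2)$, so a better rate requires a different estimator.

## 3 Multilevel Split Estimator

We define a sequence of extrapolation rules (Section 3.1) and then combine them at bounded expected cost (Section 3.2).

### 3.1 Extrapolating Train-test Splits

Let $N'$ be the largest power of two not exceeding $N$. We use the following *levels*.

- Each *dyadic level* $d=2,4,\dots,N'/2$ has $K_d=2d$ blocks of size $n_d=N'/(2d)$.
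- The *last level* $d=N-1$ has $K_d=N$ blocks of size $n_d=1$.

Let $d^-$ be the level before $d$, with $2^-=1$. Then $d\le4d^-$, and $n_d$ divides $n_{d^-}$ for $d>2$.

Shuffle the sample uniformly. At level $d$, let $H_1,\dots,H_{K_d}$ be the empirical distributions of consecutive blocks, and let $H_I$ be their average over an index set $I$. For $i,j\ge1$ with $i+j\le K_d$, let $B_d(in_d,jn_d)$ be the average of
$$J(H_I,H_I)-J(H_I,H_{I'})$$
over all disjoint $I,I'$ with $|I|=i$ and $|I'|=j$.

We extrapolate these split statistics to training size $N$ and infinite test size. Let $\ell_{a,1},\dots,\ell_{a,a}$ be the Lagrange basis for the nodes $1,1/2,\dots,1/a$, and set $\ell_{a,i}=0$ for $i>a$. Define
$$w_d(in_d,jn_d)=\sum_{a=1}^d(\ell_{a,i}-\ell_{a-1,i})(n_d/N)\;\ell_{\min(d,K_d-a),\,j}(0).\tag{1}$$
Set $w_d=0$ at all other pairs of sizes, and set $w_1=0$. The weight (1) vanishes unless $i+j\le K_d$. At a dyadic level it equals $\ell_{d,i}(n_d/N)\,\ell_{d,j}(0)$.

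### 3.2 Randomizing the Order

The correction at level $d$ applies two successive rules to the same blocks:
$$\Delta_d=\sum_{m,m'}\big(w_d(m,m')-w_{d^-}(m,m')\big)B_d(m,m').$$
Fix $\delta\in(0,1/4]$ and put
$$C_0=10^4,\qquad\Gamma=(8C_0)^{2/\delta},\qquad\tau_d=N\Gamma^{-d}.$$
Draw $\eta_d\sim\mathrm{Bernoulli}(16^{-d})$ independently of everything else. The *multilevel split estimator* is
$$\hat b=\Delta_2+\sum_{d>2}16^d\eta_d\,[\Delta_d]_{\tau_d}.\tag{2}$$
Sums over $d$ always run over levels. A level $d>2$ is computed only if $\eta_d=1$. Clipping suppresses the orders that the smoothness of $J$ does not support.

**Proposition 2 (Cost).** *In expectation, computing $\hat b$ trains the agent and the predictor on fewer than 11 subsamples and evaluates $J$ fewer than 53 times.*

Appendix B.3 contains the proof.

## 4 Residual Bias and Its Optimality

We introduce the smoothness classes (Section 4.1), analyze our estimator (Section 4.2), and compare it with all other estimators (Section 4.3).

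### 4.1 Assumptions

Suppose that $J$ is $k$ times continuously Fréchet differentiable on a neighborhood of $\mathcal P^2$ in $\ell_1(\mathcal X)^2$. Write $|J|_k=\sup_{z\in\mathcal P^2}\|D^kJ(z)\|$.

**Definition 3 (Smoothness classes).** *We write $J\in\mathcal C_k(A)$ if $|J|_j\le A$ for $0\le j\le k$. For $s\ge0$, we write $J\in\mathcal G_s(A,\Lambda)$ if $|J|_j\le A\Lambda^j(j!)^s$ for all $j\ge0$. We call $J$ entire if $J(z)=\sum_ja_j(z^{\otimes j})$ for bounded symmetric multilinear forms $a_j$ with $\|a_j\|^{1/j}\to0$.*

Kajino et al. show that their assumptions make $J$ entire. They leave the norm unspecified. Every norm that is bounded on point masses is dominated by a multiple of the $\ell_1$ norm, so our choice gives the weakest assumption among such norms.

**Example 4 (Noisy gradient descent).** Let $z=(G_1,G_2)$. Suppose that the parameters of both learners start at a fixed $\theta_0$ and follow
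$$\theta_t=u_t(\theta_{t-1})+g_t(z,\theta_{t-1})+\xi_t,\qquad1\le t\le n.$$
Here the $\xi_t$ are independent standard Gaussian vectors, and $g_t$ is linear in $z$ with $\|g_t(z,\theta)\|_2\le L_t\|z\|$. If $J(z)=\mathbb E\psi(\theta_n)$ with $|\psi|\le A$, then $J\in\mathcal G_{1/2}(A,eL)$, where $L^2=\sum_tL_t^2$. This covers the model of SGD used by Kajino et al.

**Example 5 (Ridge regression with a softmax policy).** Let the predictor $f(G)$ be ridge regression with a fixed positive penalty and bounded features and labels. Let the policy reweight a fixed distribution of molecules by $\exp(\beta f(G_1))$. Then $J\in\mathcal G_1(A,\Lambda)$ for some $A,\Lambda$. In general $J$ has poles and is not entire.

Appendix A.1 verifies both examples.

### 4.2 Upper Bounds

The following is our main result. Its four parts concern the same estimator (2).

**Proposition 6 (Residual bias).** *For all sufficiently large $N$, the following hold.*

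*(a) If $J$ is entire, then $\operatorname{Res}(\hat b)=O(e^{-cN})$ for every $c>0$.*

*(b) If $J\in\mathcal G_s(A,\Lambda)$ with $s<1$, then $\operatorname{Res}(\hat b)\le A(C_0\Lambda)^N(N!)^{s-1}$.*

*(c) If $J\in\mathcal G_s(A,\Lambda)$ with $s\ge1$, then $\operatorname{Res}(\hat b)\le\exp(-cN^{1/(2s-1)})$ for some $c>0$.*

*(d) If $J\in\mathcal C_k(A)$ with $k\ge2$, then $\operatorname{Res}(\hat b)=O(N^{-(1-\delta)k/2})$.*

*In (b)–(d), the constants and the threshold on $N$ depend only on $\delta$ and the parameters of the class. They do not depend on $\mathcal X$.*

When $k$ is known, the factor $1-\delta$ can be removed.

**Proposition 7 (Known smoothness).** *Let $\hat b^{[d]}$ be (2) without clipping and without the levels above $d$. For every $N\ge4$, every level $d$, and $2\le k\le d+1$,*
$$\operatorname{Res}(\hat b^{[d]})\le C_0^d\,\varepsilon_k,\qquad\text{where}\quad\varepsilon_k=\frac{|J|_k}{\sqrt{k!\,N^k}}.$$

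Although the weights in (2) are exponentially large, its fluctuation is small.

**Proposition 8 (Stochastic error).** *Let $J\in\mathcal C_4(A)$, and let $\hat b_M$ be the average of $M$ independent runs of (2) on the same sample. Uniformly in $G$,*
$$\|\hat b_M-b_N(G)\|_{L^2}=O\big(N^{-3/2}+N^{-1}M^{-1/2}\big).$$

A single run therefore changes the plug-in score by $O(1/N)$ in $L^2$, which is negligible at the scale $N^{-1/2}$. With $M=N$ we recover the $O(N^{-3/2})$ error that Kajino et al. prove for the bootstrap with infinitely many resamples. Propositions 6–8 are proved in Appendix B.

### 4.3 Lower Bounds

In the next result, $T$ may depend on $J$ arbitrarily and may use unlimited computation.

**Proposition 9 (Optimality).**

*(a) Let $r_N>0$ satisfy $r_N^{1/N}\to0$. There is an entire $J$ such that, for all large $N$, every $T$ has $\operatorname{Res}(T)\ge r_N$.*

*(b) Let $0\le s\le1$. There is $J\in\mathcal G_s(1,2)$ such that, for all $N$, every $T$ has $\operatorname{Res}(T)\ge\frac14(8e)^{-N}(N!)^{s-1}$.*

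*(c) Let $s>1$. For each large $N$ there is $J\in\mathcal G_s(1,1)$ such that every $T$ with $\sup_G\|T\|_{L^2}\le\exp(N^{1/(2s-1)})$ has $\operatorname{Res}(T)\ge\exp(-C_sN^{1/(2s-1)})$.*

*(d) Let $k\ge2$ and $|\mathcal X|\ge16N^2$. There is $J\in\mathcal C_k(1)$ such that every $T$ has $\operatorname{Res}(T)\ge c_kN^{-k/2}$, where $c_k>0$ depends only on $k$.*

Appendix C contains the proof. The predictor used for (a) and (b) is unbiased, so sample reuse alone causes those two obstructions.

### 4.4 Summary

| Smoothness of $J$ | Optimal residual | Attained by |
|---|---|---|
| $\mathcal C_k$, large $\mathcal X$ | $\Theta(N^{-k/2})$ | $\hat b^{[d]}$, and $\hat b$ up to $\delta$ |
| $\mathcal G_s$, $s>1$ | $\exp(-\Theta(N^{1/(2s-1)}))$ | $\hat b$ |
| $\mathcal G_1$ (analytic) | $\exp(-\Theta(N))$ | $\hat b$ |
| Entire | faster than every exponential | $\hat b$ |
| $\mathcal G_s$, $s<1$ | $\exp(-(1-s)N\log N+O(N))$ | $\hat b$ |

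The second row compares estimators that satisfy the moment condition in Proposition 9(c). The other rows compare all estimators.

## 5 Related Work

Corrections of fixed order are classical. They include the generalized jackknife (Schucany et al., 1971) and the iterated bootstrap (Hall and Martin, 1988). For risks that are linear in the test distribution, Burman (1989) corrects cross-validation, and Yanagihara and Fujisawa (2012) reach any fixed order by combining leave-$k$-out criteria. Iyengar et al. (2023) remove the first-order bias in data-driven optimization analytically.

Jiao and Han (2020) analyze the jackknife and the bootstrap in the binomial model through polynomial approximation, and they show that unlimited iteration can diverge. We use the same classical link with approximation in Proposition 9(a,b). Chassagneux et al. (2022) obtain dimension-free bias expansions of fixed order for functionals of an empirical measure, and they apply Romberg extrapolation. Lemma 10 is an $L^p$ counterpart whose constants allow the order to be proportional to $N$.

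Koltchinskii (2022) and Koltchinskii and Li (2023) obtain optimal estimation errors for functionals of finite smoothness. The closest work with a growing order is that of Chang and Kuchibhotla (2026), who treat Gevrey functionals with expansions of order about $\log N$. Their estimator requires the derivatives of the functional. Their bounds involve the norm error of a pilot estimate, which is not uniformly small in total variation on a large $\mathcal X$.

If all Taylor coefficients are available, a truncated series can be estimated without bias by U-statistics (Halmos, 1946). Our contribution is to attain the optimal residual by retraining alone, adaptively, with bounded expected cost and controlled variance.

Several devices are borrowed. Random selection of telescoping terms follows Rhee and Glynn (2015). Cancellation on shared data extends the antithetic construction of Blanchet et al. (2019), in which higher levels draw more observations. Our levels share a fixed sample and raise the order instead. Lemaire and Pagès (2017) also combine levels with extrapolation, and (1) is a combination formula of the kind introduced by Smolyak (1963). Proposition 9(d) joins the bump functionals of Nemirovski (2000) with the secret sharing of Shamir (1979).

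## 6 Conclusion and Future Work

Under the assumptions that give the bootstrap an $O(N^{-2})$ residual, the reusing bias can be corrected up to a super-exponentially small term, and this is optimal.

Our results have limits. The constants are very large, and we report no experiments. The cost is bounded in expectation but is exponential in the worst case. Monte Carlo noise in the evaluation of $J$ would be amplified by the weights and is not covered. The misspecification bias is unaffected. We leave open whether adaptation is possible with $\delta=0$, and what the optimal rate is for $s>1$ without a moment condition.

## Appendix A. Technical Background

### A.1 Smoothness of Algorithms

**Entire functions.** For each $r\in(0,1)$ there is $C_r$ with $\|a_j\|\le C_rr^j$ for all $j$. Points of $\mathcal P^2$ have norm one, so
$$|J|_k\le C_r\,k!\sum_{j\ge k}\binom jkr^j=\frac{C_r\,k!\,r^k}{(1-r)^{k+1}}.$$
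Consequently,
$$\text{for every }\lambda>0\text{ there is }A_\lambda\text{ such that }|J|_k\le A_\lambda\lambda^kk!\text{ for all }k.\tag{3}$$
Property (3) also holds on $\mathcal G_s(A,\Lambda)$ for $s<1$, with $A_\lambda=A\sup_k(\Lambda/\lambda)^k(k!)^{s-1}$.

**Example 4.** Let $\varphi$ be the standard Gaussian density. Then
$$J(z)=\int\psi(\theta_n)\prod_t\varphi\big(\theta_t-u_t(\theta_{t-1})-g_t(z,\theta_{t-1})\big)\,d\theta_1\cdots d\theta_n.$$
We have $|\varphi(v+iv')|=\varphi(v)e^{\|v'\|_2^2/2}$. At a complex point $z=x+iy$, the integral of the modulus is therefore at most $Ae^{L^2\|y\|^2/2}$. By the theorems of Fubini and Morera, the extension is holomorphic on complex lines. It is locally bounded, so it is holomorphic. Cauchy's estimate in $k$ unit directions, each with radius $1/(L\sqrt k)$, gives
$$|J|_k\le A(L\sqrt{ek})^k\le A(eL)^k\sqrt{k!}.$$

**Example 5.** By a Neumann series, a complex perturbation of $G$ of small norm $\rho$ changes $f(G)$ uniformly by $O(\rho)$. The normalizer of the policy then stays away from zero. Thus $J$ is holomorphic and bounded on a complex $\rho$-neighborhood of $\mathcal P^2$. Cauchy's estimate gives $|J|_k\le A(k/\rho)^k\le A(e/\rho)^kk!$.

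### A.2 Dimension-free Stochastic Expansion

On a large $\mathcal X$, the distance $\|\hat G-G\|_1$ can be close to 2, so the usual Taylor bound gives no decay in $N$. We instead add the observations one at a time. We use the inequality
$$\Big\|\sum_lY_l\Big\|_{L^p}^2\le(p-1)\sum_l\|Y_l\|_{L^p}^2\qquad(p\ge2)\tag{4}$$
for real martingale differences $Y_l$ (Rio, 2009).

**Lemma 10 (Taylor remainder).** *Let $k\ge2$ and $|J|_k<\infty$. Let $R$ be $J$ minus its Taylor polynomial of degree $k-1$ at $z=(G,G)$. Let $W_1,\dots,W_n$ be independent, centered, discrete random elements of $\mathcal P^2-z$, and let $t_l>0$. Suppose that every $Z_i=z+\sum_{l\le i}t_lW_l$ lies in $\mathcal P^2$, and put $\sigma_i^2=\sum_{l\le i}t_l^2$. Then, for $p\ge2$,*
$$\|R(Z_n)\|_{L^p}\le|J|_k\frac{(8\sqrt p\,\sigma_n)^k}{\sqrt{k!}}.$$

*Proof.* The case $|J|_k=0$ is trivial. Otherwise divide $R$ by $2^k|J|_k$. Then $D^kR$ is bounded by one on directions in $\mathcal P^2-\mathcal P^2$.

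For $0\le r\le k$, let $\mathcal F_r$ consist of the functions $D^{k-r}R(\cdot)(v_1,\dots,v_{k-r})$ with fixed $v_j\in\mathcal P^2-z$. They vanish at $z$ when $r\ge1$. Put $L=4\sqrt p$. We prove by induction on $r$ that
$$\|\Phi(Z_i)\|_{L^p}\le\frac{(L\sigma_i)^r}{\sqrt{r!}}\qquad\text{for all }i\text{ and all }\Phi\in\mathcal F_r.\tag{5}$$
The case $r=0$ is the normalization, and the case $r=k$ is the lemma.

*The case $r=1$.* Since $|\Phi|\le1$, we may assume $0<\sigma_i\le1$. Changing $W_l$ changes $\Phi(Z_i)$ by at most $t_l$. Applying (4) to the Doob martingale gives
$$\|\Phi(Z_i)-\mathbb E\Phi(Z_i)\|_{L^p}\le\sqrt p\,\sigma_i.$$

To bound the mean, write $\Phi=D\Psi(\cdot)(y-z)$ with $\Psi\in\mathcal F_2$ and $y\in\mathcal P^2$. This is possible because $k\ge2$. For $h\in[0,1]$, set
$$\phi_y(h)=\mathbb E\Psi((1-h)Z_i+hy)-\Psi((1-h)z+hy).$$
Telescope over $Z_0,\dots,Z_i$ and expand each step to second order. The linear terms have mean zero, so $|\phi_y|\le\sigma_i^2/2$. Also $|\phi_y''|\le2$. Taylor's formula with $h=\sigma_i$ gives
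$$|\phi_y'(0)|\le\sigma_i^2/h+h=2\sigma_i.$$
The same bound holds with $z$ in place of $y$. Since $\mathbb E\Phi(Z_i)=\phi_y'(0)-\phi_z'(0)$, we obtain
$$\|\Phi(Z_i)\|_{L^p}\le(\sqrt p+4)\sigma_i\le L\sigma_i.$$

*The case $r\ge2$.* Expand
$$\Phi(Z_l)-\Phi(Z_{l-1})=\sum_{j=1}^{r-1}\frac{t_l^j}{j!}D^j\Phi(Z_{l-1})(W_l^{\otimes j})+e_l,\qquad|e_l|\le\frac{t_l^r}{r!}.$$
Condition on $W_l$, which is independent of $Z_{l-1}$. By the induction hypothesis, the $j$-th term has $L^p$ norm at most
$$\frac{t_l^j}{j!}\,\frac{(L\sigma_{l-1})^{r-j}}{\sqrt{(r-j)!}}.\tag{6}$$
The same expression with $j=r$ bounds $e_l$.

The terms with $j=1$ are martingale differences, and $\sum_{l\le i}t_l^2\sigma_{l-1}^{2r-2}\le\sigma_i^{2r}/r$. By (4), their sum has norm at most $\frac14(L\sigma_i)^r/\sqrt{r!}$.

For $j\ge2$, put $u=t_l^2/\sigma_l^2$. Since $\Pr(\mathrm{Bin}(r,u)\ge2)\le r^2u^2/2$,
$$\sqrt{\tbinom rju^j(1-u)^{r-j}}\le\min\{1,ru/\sqrt2\}\le2(1-e^{-ru/2})\le2\big(1-(1-u)^{r/2}\big).$$
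The middle inequality follows from concavity and $2(1-e^{-1/\sqrt2})>1$. Multiplying by $\sigma_l^r$ yields
$$\tbinom rj^{1/2}\,t_l^j\sigma_{l-1}^{r-j}\le2(\sigma_l^r-\sigma_{l-1}^r).$$
The sum of (6) over $l\le i$ is therefore at most $2L^{-j}(L\sigma_i)^r/\sqrt{r!}$. Finally, $\frac14+2\sum_{j\ge2}4^{-j}<1$, which proves (5). ∎

Let $\hat G_m$ and $\hat G'_{m'}$ be independent empirical distributions of sizes $m$ and $m'$. The lemma applies to $(\hat G_m,\hat G_m)$ and $(\hat G_m,G)$ with $\sigma_n^2=1/m$. It applies to $(\hat G_m,\hat G'_{m'})$ with $\sigma_n^2=1/m+1/m'$. In each case, $W_l$ has $\delta_{X_l}-G$ in the coordinates that use $X_l$ and zero elsewhere.

## Appendix B. Reusing Bias of the Multilevel Split Estimator

We treat polynomials in Appendix B.1, remainders in Appendix B.2, and the main results in Appendix B.3. The correction $\Delta_d$ and the bias $b_N$ are linear in $J$. We write $\Delta_d[Q]$ and $b_N(G;Q)$ for their values at another function $Q$.

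### B.1 Exactness for Polynomials

We use the completeness argument of Halmos (1946): a symmetric function $\phi$ of $K$ arguments is identically zero if it has mean zero under every finitely supported i.i.d. law. Indeed, its mean under $\sum_iq_i\delta_{h_i}$ is a homogeneous polynomial in $q$, and the coefficient of $q_1\cdots q_K$ is $K!\,\phi(h_1,\dots,h_K)$.

Put $S(m,m')=J(\hat G_m,\hat G_m)-J(\hat G_m,\hat G'_{m'})$. Every term averaged in $B_d(m,m')$ has the law of $S(m,m')$. Hence
$$\sum_{d'\le d}\mathbb E\Delta_{d'}=\sum_{m,m'}w_d(m,m')\,\mathbb ES(m,m').\tag{7}$$

**Lemma 11.** *Let $J$ be a continuous polynomial. If its degree is at most $d$, then (7) equals $b_N(G)$. If its degree is at most $d^-$, then $\Delta_d=0$ for every sample.*

*Proof.* Let $H_1,H_2,\dots$ be any discrete i.i.d. elements of $\mathcal P$, and let $I,I'$ be disjoint with sizes $i,j$. Consider a multilinear term with $\alpha$ copies of $H_I$ and $\beta$ copies of $H_{I'}$, where $\alpha+\beta\le d$. Expand the averages and group the index tuples by their pattern of coincidences.

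For $\alpha\ge1$, a pattern with $r$ distinct indices in $I$ has weight $i(i-1)\cdots(i-r+1)/i^\alpha$. This is a polynomial in $1/i$ of degree at most $\alpha-1$. Its constant term is one if $r=\alpha$ and zero otherwise. The same holds for $I'$. Thus there is a polynomial $P$ of total degree at most $d-1$ such that
$$\mathbb E[J(H_I,H_I)-J(H_I,H_{I'})]=P(1/i,1/j),$$
$$\mathbb E[J(H_I,H_I)-J(H_I,\mathbb EH_1)]=P(1/i,0).$$

Next, every polynomial $P$ of total degree at most $d-1$ satisfies
$$\sum_{m,m'}w_d(m,m')P(1/m,1/m')=P(1/N,0).\tag{8}$$
To see this, take $P=x^\alpha y^\beta$ with $\alpha+\beta\le d-1$. The terms of (1) with $a\ge\alpha+2$ contribute zero, because both interpolants reproduce $x^\alpha$. For $a\le\alpha+1$ we have $\min(d,K_d-a)\ge\beta+1$, so $y^\beta$ is reproduced. The remaining sum telescopes to interpolation at $\alpha+1$ nodes, which reproduces $x^\alpha$.

Taking $H_l=\delta_{X_l}$ now proves the first claim.

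For the second claim, let $d>2$ and view $\Delta_d$ as a symmetric function of its $K_d$ blocks. Under any finitely supported i.i.d. law of the blocks, $\mathbb EB_d(m,m')=P(n_d/m,n_d/m')$ with $\deg P\le d^--1$. By (8), both $w_d$ and $w_{d^-}$ return $P(n_d/N,0)$. So $\mathbb E\Delta_d=0$, and completeness gives $\Delta_d\equiv0$.

For $d=2$, the function $J$ is affine. Then $B_2=0$, because $H_I-H_{I'}$ averages to zero. ∎

### B.2 Size of the Corrections

**Lemma 12.** *For every level $d$, every $2\le k\le d^-+1$, and every $p\ge2$,*
$$\|\Delta_d\|_{L^p}\le C_0^d\,p^{k/2}\varepsilon_k\qquad\text{and}\qquad|\Delta_d|\le C_0^d\,|J|_k/k!.$$

*Proof of Lemma 12 and Proposition 7.* For $0\le x\le1/a$,
$$|\ell_{a,i}(x)|=\prod_{l\le a,\ l\ne i}\frac{i\,|lx-1|}{|l-i|}\le\binom ai\frac{i^a}{a!}\le\binom ai\Big(\frac{ei}a\Big)^a.\tag{9}$$
In particular, $\sum|w_d|\le2d(2e)^{2d}$ at every level.

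Let $2\le k\le d+1$, let $R$ be as in Lemma 10, and let $S_R$ be $S$ computed from $R$. We claim that
$$\sum_{m,m'}|w_d(m,m')|\,\|S_R(m,m')\|_{L^p}\le5000^d\,p^{k/2}\varepsilon_k.\tag{10}$$

At a dyadic level, the sizes $m=in_d$ and $m'=jn_d$ with $i,j\le d$ satisfy
$$\frac1m+\frac1{m'}\le\frac8N\cdot\frac di\cdot\frac dj.$$
Since $k/2\le d$, the factor $(i/d)^d(j/d)^d$ from (9) absorbs $(d/i)^{k/2}(d/j)^{k/2}$. Lemma 10 then bounds the left side of (10) by $2(2e)^{2d}8^{3k/2}p^{k/2}\varepsilon_k$. This suffices because $k\le3d/2$.

At the last level, the ordinary Taylor bound and $N^k/k!\le e^N$ give
$$|S_R|\le2^{k+1}|J|_k/k!\le2^{k+1}e^{N/2}\varepsilon_k.$$
Since $k\le N=d+1$, the bound on $\sum|w_d|$ proves (10).

If $k\le d^-+1$, Lemma 11 gives $\Delta_d=\Delta_d[R]$. Applying (10) to $w_d$ and $w_{d^-}$ proves the first bound of Lemma 12. The second follows from $|R|\le2^k|J|_k/k!$ and the bound on the weights.

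For Proposition 7, the mean of $\hat b^{[d]}$ is (7). By Lemma 11, only $R$ contributes to its difference from $b_N(G)$. Apply (10) with $p=2$, together with the bound $|b_N(G;R)|\le2(8\sqrt2)^k\varepsilon_k$ from Lemma 10. The difference is at most
$$\big(2^{k/2}5000^d+2(8\sqrt2)^k\big)\varepsilon_k\le C_0^d\varepsilon_k.\qquad∎$$

### B.3 Proofs of the Main Results

*Proof of Proposition 2.* Level 2 uses the 10 unions of one or two of its four blocks, and it evaluates $J$ at 52 pairs. Any other level has $K_d\le2d$, so it uses at most $4^d$ subsamples and $9^d$ pairs. Both $\sum_{d\ge3}(4/16)^d$ and $\sum_{d\ge3}(9/16)^d$ are less than one. ∎

*Proof of Proposition 6.* Write $\bar\Delta_d=[\Delta_d]_{\tau_d}$. For any level $d_*$ and $2\le k\le d_*+1$, Proposition 7 gives
$$|\mathbb E\hat b-b_N(G)|\le C_0^{d_*}\varepsilon_k+\sum_{2<d\le d_*}\mathbb E|\Delta_d-\bar\Delta_d|+\sum_{d>d_*}\mathbb E|\bar\Delta_d|.\tag{11}$$

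*Parts (a) and (b).* Use (3) with $\lambda=(C_0\Gamma)^{-4}$, and Lemma 12 with $k=d^-+1\ge d/4$. We obtain $|\Delta_d|\le A_\lambda\Gamma^{-d}$, so no clipping occurs once $N\ge A_\lambda$. Taking $d_*=N-1$ and $k=N$ in (11) yields
$$\operatorname{Res}(\hat b)\le C_0^N|J|_N/N!.$$
Part (b) follows from the definition of $\mathcal G_s$. Part (a) follows by applying (3) again with arbitrarily small $\lambda$.

*Part (c).* We may assume $\Lambda\ge1$. Put
$$\rho=(eC_0\Gamma)^{-4},\qquad\kappa=\Big(\frac{\rho^2N}{2\Lambda^2}\Big)^{1/(2s-1)}.$$
For large $N$ we have $3\le\kappa<N$ and $N\ge A$. For $2\le k\le\kappa$,
$$(2\kappa/k)^{k/2}\varepsilon_k\le A\big(2\Lambda^2\kappa\,k^{2s-2}/N\big)^{k/2}\le A\rho^k.\tag{12}$$

Let $d_*$ be the largest level with $d_*+1\le\kappa$. Then $d_*\ge(\kappa-1)/4$. With $k=d_*+1$, the first term of (11) is at most $Ae^{-d_*}$. The last term is at most $\sum_{d>d_*}\tau_d\le Ne^{-d_*}$.

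For $2<d\le d_*$, take $k=d^-+1\in[d/4,d]$ and $p=2\kappa/k\ge2$. Lemma 12 and (12) give $\|\Delta_d\|_{L^p}\le A(e\Gamma)^{-d}\le e^{-d}\tau_d$. Hence
$$\mathbb E|\Delta_d-\bar\Delta_d|\le\tau_d^{1-p}\,\mathbb E|\Delta_d|^p\le\tau_de^{-pd}\le\tau_de^{-2\kappa}.$$
Thus (11) is $O(Ne^{-\kappa/4})$, which proves (c).

*Part (d).* Let $d_*$ be the smallest power of two that is at least $\max(2,k-1)$. It is a dyadic level for large $N$. The levels up to $d_*$ satisfy $|\Delta_d|\le C_0^dA$, so they are not clipped for large $N$. The first term of (11) is $O(N^{-k/2})$.

For $d>d_*$ we have $k\le d^-+1$, and therefore
$$\|\bar\Delta_d\|_{L^2}\le\min\big\{C_0^d2^{k/2}AN^{-k/2},\ N\Gamma^{-d}\big\}.$$
Use $\min(x,y)\le x^{1-\delta/2}y^{\delta/2}$, together with $\Gamma^{\delta/2}=8C_0$ and $k/2+1\le k$. The minimum is $O(8^{-d}N^{-(1-\delta)k/2})$, so
$$\sum_{d>d_*}4^d\|\bar\Delta_d\|_{L^2}=O(N^{-(1-\delta)k/2}).\tag{13}$$
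This also bounds the last term of (11). ∎

*Proof of Proposition 8.* The term of (2) at a level $d>2$ has $L^2$ norm $4^d\|\bar\Delta_d\|_{L^2}$. By (13) with $k=4$ and $\delta\le1/4$, the levels above 4 contribute $O(N^{-3/2})$. By Lemma 12 with $k=3$, so does level 4.

Let $Q$ be the quadratic Taylor polynomial of $J$ at $(G,G)$. By (10) and Lemma 10 with $k=3$,
$$\|\hat b-\Delta_2[Q]\|_{L^2}+|b_N(G)-b_N(G;Q)|=O(N^{-3/2}).$$
Lemma 12 gives $\|\Delta_2[Q]\|_{L^2}=O(1/N)$. The average of $\Delta_2[Q]$ over $M$ runs is therefore within $O(N^{-1}M^{-1/2})$ of $U=\mathbb E[\Delta_2[Q]\mid\mathcal D]$ in $L^2$.

Keep $Q$ fixed, and let the sample come from an arbitrary $G'$. By Lemma 11 and direct expansion,
$$\mathbb EU=b_N(G';Q)=N^{-1}\mathbb Eh(X_1,X_2).$$
Here, with $v=\delta_x-\delta_{x'}$,
$$h(x,x')=\tfrac14\big[D^2Q((v,v)^{\otimes2})-D^2Q((v,0)^{\otimes2})\big],\qquad|h|\le2A.$$
The statistic $U$ is symmetric because the shuffle is uniform. By completeness, $NU$ is the U-statistic with kernel $h$, whose variance is $O(1/N)$. Hence $\|U-b_N(G;Q)\|_{L^2}=O(N^{-3/2})$. Adding the three bounds proves the claim. ∎

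## Appendix C. Lower Bounds on the Residual Bias

This appendix proves Proposition 9. In parts (a)–(c) we restrict $G$ to two points $x_0,x_1$ and write $\mu=G(\{x_1\})$. The mean of any estimator is then a polynomial in $\mu$ of degree at most $N$.

*Parts (a) and (b).* Let $F(\mu)=\sum_ja_j\mu^j$ with $a_j\ge0$ and $F(1)\le1$. Let the policy choose $x_1$ with probability $F(\mu(G_1))$ and $x_0$ otherwise. Let the predictor assign $\mu(G_2)$ to $x_1$ and zero to $x_0$. Then
$$J(G_1,G_2)=F(\mu(G_1))\,\mu(G_2).$$

Up to a polynomial of degree at most $N$, the difference $\mathbb ET-b_N(G)$ equals $\mu\,\mathbb EF(\mu(\hat G))$. Its coefficient of $\mu^{N+1}$ is
$$\sum_{i=0}^N(-1)^{N-i}\binom NiF(i/N)=N^{-N}F^{(N)}(\xi)\ge a_Ne^{-N}$$
for some $\xi\in(0,1)$. By Chebyshev's theorem, a monic polynomial of degree $N+1$ has supremum norm at least $2\cdot4^{-N-1}$ on $[0,1]$. Hence
$$\operatorname{Res}(T)\ge\tfrac12a_N(4e)^{-N}.$$

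For (a), take $a_j=2(4e)^jr_j$ for $j\ge j_0$ and $a_j=0$ otherwise, where $j_0$ is large enough that $F(1)\le1$. Both learners and $J$ are then entire.

For (b), take $a_j=2^{-j-1}(j!)^{s-1}$. On $[0,1]$,
$$0\le F^{(k)}\le(k!)^s\sum_{j\ge k}\binom jk2^{-j-1}=(k!)^s.$$
Leibniz's rule gives $|J|_k\le(k+1)(k!)^s\le2^k(k!)^s$.

*A reduction for (c) and (d).* Take $J(G_1,G_2)=F(G_2)$, which corresponds to a predictor with constant output $F(G_2)$. The estimator $T'=F(\hat G)-T$ satisfies
$$\sup_G|\mathbb ET'-F(G)|=\operatorname{Res}(T).$$

*Part (c).* Put
$$m=\big\lceil(8\pi s)^2N^{1/(2s-1)}\big\rceil,\qquad h=\frac1{4\sqrt{mN}},\qquad\omega=\frac\pi h,$$
and let $F(G)=e^{-m/2}\cos(\omega(\mu-1/4))$. These choices give $s\omega^{1/s}\le m/2$. Since $\omega^j\le(j!)^s\exp(s\omega^{1/s})$, we have $J\in\mathcal G_s(1,1)$. For large $N$, we also have $m\le N$ and $\sup_G\|T'\|_{L^2}\le e^{m/4}$.

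Let $g(\mu)=\mathbb ET'$ and $Y_i=\mathbf 1\{X_i=x_1\}$. Differentiating the likelihood gives
$$g^{(m)}(\mu)=m!\;\mathbb E\Big[T'\sum_{|I|=m}\prod_{i\in I}\frac{Y_i-\mu}{\mu(1-\mu)}\Big].$$
The products are orthogonal. On $[1/4,3/4]$, the Cauchy–Schwarz inequality therefore yields
$$|g^{(m)}|\le e^{m/4}(16mN/3)^{m/2}.$$

Take the $m$-th finite difference on the points $1/4+ih$, $0\le i\le m$, which lie in this interval. For $F$ its modulus is $2^me^{-m/2}$. For $g$ it is at most $h^me^{m/4}(16mN/3)^{m/2}=e^{m/4}3^{-m/2}$. The absolute values of its coefficients sum to $2^m$, so
$$\operatorname{Res}(T)\ge e^{-m/2}-e^{m/4}12^{-m/2}\ge\tfrac12e^{-m/2}.$$

*Part (d).* By Bertrand's postulate there is a prime $q$ with $2N<q<4N$. Identify a subset of $\mathcal X$ with $\mathbb F_q^2$. For a polynomial $u$ over $\mathbb F_q$ of degree at most $N$, let $G_u$ be uniform on its graph. Distinct such polynomials agree at no more than $N$ points, so
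$$\|G_u-G_{u'}\|_2^2\ge2(q-N)/q^2>1/q.$$

Let $\mathcal U_0$ be the set of polynomials of degree less than $N$, and let $\mathcal U_1=x^N+\mathcal U_0$. Fix a smooth function $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[1/5,\infty)$. Define
$$F(G)=\gamma\,q^{-k/2}\sum_{u\in\mathcal U_1}\chi\big(q\|G-G_u\|_2^2\big).$$
The summands have disjoint supports. The derivatives of $v\mapsto\chi(\|v\|_2^2)$ have dimension-free bounds, and $\|v\|_2\le\|v\|_1$. Hence $J\in\mathcal C_k(1)$ for some $\gamma>0$ depending only on $k$. Moreover, $F(G_u)$ is zero on $\mathcal U_0$ and equals $\gamma q^{-k/2}$ on $\mathcal U_1$.

Draw $u$ uniformly from either family. Its values at any $N$ or fewer distinct points are independent and uniform. A sample of size $N$ from $G_u$ therefore has the same marginal law under both families, and so does $T'$. One of the two families must then have an average bias of modulus at least $\gamma q^{-k/2}/2$. Therefore
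$$\operatorname{Res}(T)\ge\tfrac12\gamma(4N)^{-k/2}.\qquad∎$$
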